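\documentclass[12pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\large \bf Anytime reliability of repeated pulse position modulation: \\
A proof from the union bound and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sahai showed that on the infinite-bandwidth AWGN channel, a sequential form of pulse position modulation has an ML bit-error probability that decays with delay at the exponent of orthogonal block codes, uniformly in the bit position. This correspondence gives a short self-contained proof for every rate below capacity. The ordinary union bound suffices up to a quarter of capacity. The higher rates follow from the same union bound because the probability of a decision region, suitably weighted, is convex in the signal amplitude. This convexity also yields the matching upper bound on the exponent from a quarter of capacity upward, for codes without feedback whose energy is limited in each bit interval.
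\end{abstract}

\section{Introduction}

The union bound is the first tool anyone tries on orthogonal signals. It gives the right error exponent up to a quarter of capacity, and it gives nothing beyond half of capacity. Textbooks therefore replace it with a finer bound \cite{Gallager, ViterbiOmura}, and Sahai's theorem on streaming communication \cite[Theorem~3.1]{Sahai} rests on one of these. This correspondence proves that theorem without refining the union bound. The bound is simply applied to a stronger signal than the one that was sent, and convexity carries the conclusion back.

\subsection{Model and review of the block-coding bounds}

The channel adds white Gaussian noise of intensity $N_0/2$ to an input of power $P$, with no limit on bandwidth. Its capacity is $C_\infty = \frac{P}{N_0}\log_2 e$ bits per second. At rate $R$, the error exponent of orthogonal block codes is
\begin{equation} \label{eqn:exponent}
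E_{orth}(R) = \begin{cases}
(\frac{C_\infty}{2} - R)\ln 2 & \mbox{if } 0 < R \leq \frac{C_\infty}{4}, \\
(\sqrt{C_\infty} - \sqrt{R})^2 \ln 2 & \mbox{if } \frac{C_\infty}{4} < R < C_\infty, \\
0 & \mbox{if } R \geq C_\infty.
\end{cases}
\end{equation}

All of the difficulty is in the middle line, for which there are two standard derivations. The first \cite[Ch.~8]{Gallager} conditions on the matched-filter output of the true message. It splits the resulting integral at a threshold, estimates the two pieces, and balances them. The second \cite[Sec.~2.5]{ViterbiOmura} is the shortest that we know of. It bounds the error indicator by the $\rho$-th power of a sum of tilted likelihood ratios and factors out the true message by independence. It then applies Jensen's inequality, evaluates two Gaussian moments, and optimizes over $\rho$.

The proof below has no threshold or parameter to optimize, and it never separates the true filter output from the false ones. Its only Gaussian estimate is the error probability between two signals. The middle line of (\ref{eqn:exponent}) is deduced from the first line.

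\subsection{Non-block coding and other earlier work}

Orthogonal tree codes for this channel go back to Viterbi \cite{ViterbiTree}. The code studied here and both delay theorems are from \cite{Sahai}. We keep that paper's grouping of false paths by the time at which they leave the true one, which is standard for tree codes \cite{ViterbiOmura, Forney}.

The convexity we use is the familiar convexity of a Laplace transform. Moving an error bound from one channel to another is also an established idea. The closest work is that of Atar and Merhav \cite{AtarMerhav}, who do so in both directions with a R\'enyi divergence inequality from \cite{AtarChowdharyDupuis}.\footnote{That inequality, optimized over its order, could take the place of Lemma~\ref{lem:convex}. So could the Gaussian shift inequality \cite{KuelbsLi}, with some extra tail estimates.} What we add is the observation that the union bound at one amplitude already contains the whole high-rate exponent, and that checking two values of a convex function is enough to extract it.

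\section{The code and its amplitude}

\subsection{Motivation: two easy amplitudes}

One bit arrives every $\tau = 1/R$ seconds, so the energy per bit is $E_b = P\tau$. It helps to measure signal strength by amplitude. Put
$$a = \sqrt{2E_b/N_0}, \qquad a_0 = \sqrt{2\ln 2}.$$
Then $C_\infty/R = (a/a_0)^2$, and below capacity (\ref{eqn:exponent}) reads
\begin{equation} \label{eqn:amplitude}
\tau E_{orth}(R) = \begin{cases}
a^2/4 - \ln 2 & \mbox{if } a \geq 2a_0, \\
(a - a_0)^2/2 & \mbox{if } a_0 < a < 2a_0.
\end{cases}
\end{equation}
The hard range is the interval from $a_0$ to $2a_0$, and both of its ends are easy. At $a_0$ the exponent is zero, so there is nothing to prove. At $2a_0$ the union bound works. The plan is to interpolate.

\subsection{Repeated pulse position modulation in signal space}

The code of \cite{Sahai} cuts slot $k$, the interval $[(k-1)\tau, k\tau]$, into $2^k$ disjoint sub-slots labeled by the binary strings of length $k$. During slot $k$ it sends one pulse of energy $E_b$, in the sub-slot labeled by the bits $B_1^k$ that have arrived.

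Apply a matched filter to every sub-slot of the first $n$ slots and scale the noise to unit variance. The outputs form a sufficient statistic
$$Z = a\,U(B_1^n) + G.$$
Here $G$ is a standard Gaussian vector, and $U(w)$ has a one in the coordinate of each of the $n$ nonempty prefixes of $w$ and zeros elsewhere. All the $U(w)$ have the same norm, so the maximum-likelihood (ML) string $\tilde{B}_1^n$ maximizes $\langle Z, U(w)\rangle$ over $w \in \{0,1\}^n$. Ties may be broken in any way. The estimate of bit $i$ at delay $d\tau$ is $\hat{B}_i = \tilde{B}_i$, computed with $n = i+d$.

\section{Analysis of the error probability with delay} \label{sec:achievable}

Fix $n = i+d$ and an arbitrary transmitted string $B_1^n$. In this section only the noise is random.

\subsection{Suffix errors at low rates}

For $1 \leq m \leq n$, consider the $2^{m-1}$ false strings that first differ from $B_1^n$ at position $n-m+1$. Their codewords agree with the true one before the last $m$ slots, so only those slots matter when they are compared with it. On those slots, write $u$ for the true codeword and $u'$ for a false one. Each has a single one per slot, and never in the same place, since their prefixes differ. Hence
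$$\|u\|^2 = \|u'\|^2 = m, \qquad \langle u, u'\rangle = 0.$$

Let $A_m$ be the set of vectors $z$ such that $\langle z, u'-u\rangle \geq 0$ for at least one of these $u'$. This set does not depend on the amplitude. With $G$ restricted to the same slots, define
$$p_m(x) = \Pr(xu + G \in A_m).$$
The probability that the ML string first goes wrong at position $n-m+1$ is at most $p_m(a)$.

The variable $\langle xu+G, u'-u\rangle$ is Gaussian with mean $-xm$ and variance $2m$. For $x \geq 0$, it is therefore nonnegative with probability at most $e^{-mx^2/4}$. The union bound gives
\begin{equation} \label{eqn:union}
p_m(x) \leq 2^m e^{-mx^2/4} \qquad \mbox{for all } x \geq 0.
\end{equation}
If $a \geq 2a_0$, then by (\ref{eqn:amplitude}) the case $x = a$ says that
\begin{equation} \label{eqn:suffix}
p_m(a) \leq e^{-m\tau E_{orth}(R)}.
\end{equation}

\subsection{Suffix errors at high rates} \label{sec:high}

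\begin{lemma} \label{lem:convex}
Let $G$ be a standard Gaussian vector in $\mathbb{R}^D$, let $A \subseteq \mathbb{R}^D$ be measurable, and let $\|u\|^2 \leq m$. For every real $c$, the function
$$g(x) = e^{m(x-c)^2/2}\,\Pr(xu + G \in A)$$
is convex on $\mathbb{R}$.
\end{lemma}
{\em Proof:} Writing out the Gaussian density,
$$g(x) = (2\pi)^{-D/2}\int_A \exp\left(\frac{m(x-c)^2 - \|z - xu\|^2}{2}\right) dz.$$
The exponent has degree at most two in $x$, and its $x^2$ coefficient is $(m - \|u\|^2)/2 \geq 0$. So the integrand is convex in $x$ for each $z$, and so is the integral. \hfill $\Box$

\vspace{0.1in}
Take $g(x) = e^{m(x-a_0)^2/2}\,p_m(x)$. Since $e^{a_0^2/2} = 2$, the trivial bound and (\ref{eqn:union}) give
$$g(a_0) = p_m(a_0) \leq 1, \qquad g(2a_0) \leq 2^m \cdot 2^m \cdot 4^{-m} = 1.$$
By convexity, $g(a) \leq 1$ whenever $a_0 < a < 2a_0$. In other words, $p_m(a) \leq e^{-m(a-a_0)^2/2}$. Thus (\ref{eqn:suffix}) holds at every rate below capacity.

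\subsection{Summing over the first wrong bit}

If $\tilde{B}_1^i \neq B_1^i$, then the first wrong position $n-m+1$ is at most $i$, which means that $m \geq d+1$. By (\ref{eqn:suffix}),
$$\Pr(\tilde{B}_1^i \neq B_1^i) \leq \sum_{m=d+1}^{n} p_m(a) \leq \sum_{m=d+1}^{\infty} e^{-m\tau E_{orth}(R)} = \frac{e^{-d\tau E_{orth}(R)}}{e^{\tau E_{orth}(R)} - 1}.$$
This completes the proof of the main theorem of \cite{Sahai}.

\begin{theorem} \label{thm:main}
Let $0 < R < C_\infty$. For every transmitted bitstream, every position $i \geq 1$, and every integer $d \geq 0$, repeated pulse position modulation with ML decoding at delay $d\tau$ satisfies
\begin{equation} \label{eqn:main}
\Pr(\hat{B}_i \neq B_i) \leq \Pr(\tilde{B}_1^i \neq B_1^i) \leq K' e^{-d\tau E_{orth}(R)},
\end{equation}
where $K' = 1/(e^{\tau E_{orth}(R)} - 1)$.
\end{theorem}
\vspace{0.1in}

For $R \geq C_\infty$ the exponent is zero, and (\ref{eqn:main}) holds trivially with $K' = 1$.

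\section{Upper bound on the delay exponent} \label{sec:converse}

Theorem~\ref{thm:main} does not depend on this section. Its purpose is to show that Lemma~\ref{lem:convex} also handles the converse outlined in \cite[Sec.~IV]{Sahai}. Revealing past bits to the decoder is an idea from \cite{Pinsker, SahaiDelay}, and attenuating the input is from \cite{Sahai}. The lemma replaces the typicality and change-of-measure steps there.

Now let the bits be independent and fair. Allow any encoder without feedback whose waveform in slot $k$ is a function of $B_1^k$ with energy at most $E_b$.\footnote{This includes encoders whose amplitude never exceeds $\sqrt{P}$.} Allow any decoder that estimates $B_i$ from the first $i+d$ slots. Both may be designed for the given $d$. Let $P_e^*(d)$ be the infimum of $\sup_i \Pr(\hat{B}_i \neq B_i)$ over all such pairs.

Slot $k$ carries one of at most $2^k$ waveforms, and the projections of the output onto their spans are sufficient statistics. So we may assume that the decoder is a function of finite-dimensional vectors $a v_k + G_k$. Here $v_k$ depends on $B_1^k$, $\|v_k\| \leq 1$, and the $G_k$ are independent standard Gaussian vectors.

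Put $m = d+1$. Keep the decoder fixed, and let $q_i(x)$ be its error probability on bit $i$ when $a$ is replaced by $x$ in slots $i, \ldots, i+d$ only. The actual error probability is $q_i(a)$. Assume that $R < C_\infty$, so that $a > a_0$. Choose $0 < s < a_0$, and then $0 < \delta < \frac{1}{2}$ such that $h(\delta) < \ln 2 - s^2/2$, where $h$ is the binary entropy in nats. There are three steps.

\begin{enumerate}
\item Send the whole stream at amplitude $s$, producing $W_k = s v_k + G_k$. Mutual information is at most the average divergence of the conditional output law from the law of pure noise, and this is at most $s^2/2$ per slot. So for every $L$,
$$\sum_{i=1}^{L} H(B_i \mid B_1^{i-1}, W_1^{L+d}) = H(B_1^L \mid W_1^{L+d}) \geq L\ln 2 - (L+d)\frac{s^2}{2}.$$
For large $L$, some term of the sum exceeds $h(\delta)$. Fix such an $L$ and $i$.

\item An observer who knows $B_1^{i-1}$ can simulate the first $i-1$ slots at amplitude $a$ with fresh noise, append $W_i^{i+d}$, and run the decoder. This guess of $B_i$ is wrong with probability $q_i(s)$. Fano's inequality gives $h(q_i(s)) > h(\delta)$, and hence $q_i(s) > \delta$.

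\item Put $c = s - \sqrt{2\ln(1/\delta)/m}$ and $g(x) = e^{m(x-c)^2/2}\,q_i(x)$. Given the bits and the noise before slot $i$, Lemma~\ref{lem:convex} applies with $u = (v_i, \ldots, v_{i+d})$. Averaging shows that $g$ is convex. We have $g(c) \leq 1$ and $g(s) = q_i(s)/\delta > 1$. Since $c < s < a$, convexity forces $g(a) > 1$.
\end{enumerate}

The numbers $s$ and $\delta$ depend on neither the code nor $d$, so
$$P_e^*(d) \geq \exp\left(-\frac{d+1}{2}\left(a - s + \sqrt{\frac{2\ln(1/\delta)}{d+1}}\right)^{2}\right).$$
Letting $d \to \infty$ and then $s \uparrow a_0$ gives the following.

\begin{theorem} \label{thm:converse}
Let $0 < R < C_\infty$. For independent fair bits and causal encoders without feedback that spend at most $E_b$ in each slot,
$$\limsup_{d\to\infty} \frac{-\ln P_e^*(d)}{d\tau} \leq \frac{(a-a_0)^2}{2\tau} = (\sqrt{C_\infty} - \sqrt{R})^2\ln 2.$$
In particular, the exponent in Theorem~\ref{thm:main} is optimal among such codes when $C_\infty/4 \leq R < C_\infty$.
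\end{theorem}

\section{Interpretations and extensions}

\subsection{The critical rate}

The two formulas in (\ref{eqn:amplitude}) are related by the identity
$$\frac{x^2}{4} - \ln 2 = \frac{(x-a_0)^2}{2} - \frac{(x-2a_0)^2}{4}.$$
So the union-bound exponent touches the sphere-packing exponent $(x-a_0)^2/2$ at exactly one amplitude, $x = 2a_0$, which is where $R = C_\infty/4$. Lemma~\ref{lem:convex} shows that decision regions meeting the sphere-packing exponent at one amplitude above $a_0$ must meet it all the way down to $a_0$. This accounts for the agreement of the two theorems between the critical rate and capacity.

\subsection{Other signal sets}

Orthogonality entered only through (\ref{eqn:union}). If $\|u\|^2 = \|u'\|^2 = m$ and $\langle u, u'\rangle \leq 0$, the pairwise error probability at amplitude $x \geq 0$ is at most $e^{-x^2\|u-u'\|^2/8} \leq e^{-mx^2/4}$, as before. Theorem~\ref{thm:main} therefore holds for any binary tree code with energy exactly $E_b$ per slot in which any two paths of equal length have nonpositive correlation from the slot where they part.

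Lemma~\ref{lem:convex} does not require $m$ to be an integer. For $M$ orthogonal signals of duration $T$ and energy $PT$, take $m = \log_2 M = RT$. The proof of (\ref{eqn:suffix}) then gives the classical block bound $P_e \leq e^{-T E_{orth}(R)}$.

\section{Conclusions and open problems}

The delay exponent of repeated pulse position modulation follows from a pairwise union bound, one convex function, and a geometric series. The same convexity gives the high-rate converse for codes without feedback under a per-slot energy limit.

As in \cite{Sahai}, the bounds proved here do not meet below $C_\infty/4$. The argument also relies on having a family of channels, indexed by amplitude, that share their ML decision regions. It would be interesting to know whether tilted channels can play this role as simply in the capacity per unit cost setting of \cite{Verdu}.

\begin{thebibliography}{11}

\bibitem{Gallager}
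R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York, NY: Wiley, 1968.

\bibitem{ViterbiOmura}
A.~J. Viterbi and J.~K. Omura, \emph{Principles of Digital Communication and Coding}. New York, NY: McGraw-Hill, 1979.

\bibitem{Sahai}
A.~Sahai, ``Anytime coding on the infinite bandwidth AWGN channel: A sequential semi-orthogonal optimal code,'' arXiv:cs/0610151, Oct. 2006.

\bibitem{ViterbiTree}
A.~J. Viterbi, ``Orthogonal tree codes for communication in the presence of white Gaussian noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, no.~2, 1967.

\bibitem{Forney}
G.~D. Forney, ``Convolutional codes II. Maximum-likelihood decoding,'' \emph{Information and Control}, vol.~25, no.~3, pp. 222--266, 1974.

\bibitem{AtarMerhav}
R.~Atar and N.~Merhav, ``Information-theoretic applications of the logarithmic probability comparison bound,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~10, 2015. arXiv:1412.6769.

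\bibitem{AtarChowdharyDupuis}
R.~Atar, K.~Chowdhary, and P.~Dupuis, ``Robust bounds on risk-sensitive functionals via R\'enyi divergence,'' \emph{SIAM/ASA J. Uncertainty Quantification}, vol.~3, 2015.

\bibitem{KuelbsLi}
J.~Kuelbs and W.~V. Li, ``Some shift inequalities for Gaussian measures,'' in \emph{High Dimensional Probability}, Progress in Probability, vol.~43. Basel: Birkh\"auser, 1998.

\bibitem{Pinsker}
M.~S. Pinsker, ``Bounds on the probability and of the number of correctable errors for nonblock codes,'' \emph{Problemy Peredachi Informatsii}, vol.~3, no.~4, 1967.

\bibitem{SahaiDelay}
A.~Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~5, 2008.

\bibitem{Verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inform. Theory}, vol.~36, pp. 1019--1030, Sept. 1990.

\end{thebibliography}
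\end{document}
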